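# A CASCADIC ALGORITHM OF ALMOST OPTIMAL COMPLEXITY FOR BOUNDED VARIATION DENOISING OF BOUNDED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the work needed to minimize the isotropic, unsmoothed bounded variation denoising functional on the unit cube in dimension $d\ge2$. The data are arbitrary measurable functions with values in $[0,1]$, and the regularization parameter is $\alpha\le1$. Put $n=\alpha^{-d}\varepsilon^{-(d+1)/2}$. We construct a deterministic cascadic algorithm which reaches the minimal value up to $\varepsilon$ from $O(n\log^d(1/\varepsilon))$ local averages of the data. It needs $n^{1+o(1)}$ real arithmetic operations if integrals of the data over simplices are available at unit cost. For small $\alpha$ and $\varepsilon$, every deterministic algorithm based on linear measurements needs at least a constant times $n$ of them in the worst case. For fixed $\alpha$ and an image with $N$ voxels, the accuracy $\varepsilon=N^{-1/d}$ is reached in $N(\log N)^{O(1)}$ operations, including the integration of the data.

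**Key words.** Bounded variation regularization, image denoising, cascadic methods, anisotropic meshes, maximum flow, complexity

## 1. Introduction

A standard way to remove noise from an image $z$ while keeping its edges is to compute the minimizer $u_\alpha$ of the Rudin–Osher–Fatemi functional [14]

$$f(u)=\frac12\|u-z\|_{L^2(\Omega)}^2+\alpha|u|_{BV(\Omega)}.\tag{1.1}$$

Throughout, $\Omega=(0,1)^d$ with $d\ge2$, the seminorm is the isotropic one, $0<\alpha\le1$, and $z$ is measurable with $0\le z\le1$. For $0<\varepsilon\le1/2$ we look for a function $u$ with

$$f(u)-f(u_\alpha)\le\varepsilon.\tag{1.2}$$

By strong convexity, (1.2) implies $\|u-u_\alpha\|_{L^2}^2\le2\varepsilon$.

Radmoser, Scherzer and Schöberl [13] proposed a *cascadic* treatment of (1.1). They solve a sequence of smoothed and discretized problems, each started from the previous solution. Their bound on the rate of the inner iteration degenerates as the smoothing parameter and the mesh size tend to zero, and they identify the passage between levels as a crucial step. For elliptic equations, cascadic methods can have optimal complexity [3]. In this paper we ask what the optimal complexity of (1.2) is, and whether a cascade attains it. Let

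$$n=\alpha^{-d}\varepsilon^{-(d+1)/2}.$$

We prove the following, with constants depending only on $d$.

1. A cascade of $O(\log(1/\varepsilon))$ meshes, each with $O(n\log^{d-1}(1/\varepsilon))$ convex cells, produces a piecewise constant function satisfying (1.2). The data enter only through their integrals over the cells (Theorem 5.4).
2. If an integral of $z$ over a simplex counts as one operation, the whole algorithm takes $n^{1+o(1)}$ real arithmetic operations (Theorem 6.3).
3. For $\alpha\le1/24$ and small $\varepsilon$, no deterministic algorithm achieves (1.2) for all such data with fewer than $cn$ linear measurements, even if they are chosen adaptively (Theorem 7.1).

In this model the complexity is therefore $\varepsilon^{-3/2-o(1)}$ for planar images and $\varepsilon^{-2-o(1)}$ for volume data, for fixed small $\alpha$. The bounds on the number of levels and cells also hold for deblurring with the constraint $0\le u\le1$ (Corollary 5.5). Voxel data are treated in Corollary 6.4.

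For error estimates for finite differences we refer to [17]. With Crouzeix–Raviart elements, the squared $L^2$-error is of the order of the mesh size if a Lipschitz dual solution exists [7]. This corresponds to $\varepsilon^{-d}$ unknowns. Bartels, Tovey and Wassmer [2] show that such a dual solution need not exist. They obtain better rates on graded meshes for piecewise constant minimizers with a known regular jump set, under further assumptions on the dual solution. We know of no published bound with fewer than order $\varepsilon^{-d}$ unknowns for general bounded data. For recent work on iterative solvers see [1].

Our discrete problems are flow problems on arrangements of hyperplanes. Such discretizations of area go back to Sullivan [15] and to Kirsanov and Gortler [11]. We solve them by bisection of the grey values, following [10, 6], and by the flow algorithm of [4]. Our finest layers have width about $\alpha\sqrt\varepsilon$ and thickness about $\alpha\varepsilon$, the proportions familiar from curvelets [5].

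The difficulty is to orient these layers without knowing the solution. The new ingredient is a refinement rule: *refine around those flat discs which the current flow almost saturates*. Two such discs cannot cross at a large angle, and this keeps the meshes small. A disc along a level surface of $u_\alpha$ can be far from saturated only at a cost which is controlled by the current approximation error. This makes the error bound contract.

The results are theoretical. The constants are large, and we report no numerical experiments.

Section 2 defines the algorithm and Section 3 bounds the size of its meshes. Section 4 contains a flatness estimate, which is used in Section 5 to prove the convergence rate. Section 6 counts operations, and Section 7 gives the lower bound.

## 2. Cascadic Algorithm

The algorithm has parameters $A_1,A_2,A_3,K\ge1$, an integer $R\ge2$, and a small number $\theta_0$ whose reciprocal is an integer. ($A_2$ occurs only in the analysis.) They will be fixed in terms of $d$. Constants $c,C$ depend only on $d$, while $C'$ may also depend on these parameters.

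**Scaling.** Let $m$ be a positive integer with $\lambda:=1/(\alpha m)\le\theta_0$. Dilate $\Omega$ to $(0,m)^d$ and extend $z$ by even reflection to the torus $\mathbb T=\mathbb R^d/(2m\mathbb Z)^d$. Put

$$F(u)=|Du|(\mathbb T)+G(u),\qquad G(u)=\frac\lambda2\int_{\mathbb T}(u-z)^2 .$$

A function $u$ on $\mathbb T$ has $2^d$ restrictions to copies of $\Omega$. Their values of $f$ sum to at most $\alpha m^{1-d}F(u)$, with equality for an even extension. Let $u^\flat$ be the restriction with the smallest value.

It follows that the even extension $u^*$ of $u_\alpha$ minimizes $F$. Truncation shows that $0\le u^*\le1$, and $V:=|Du^*|(\mathbb T)\le F(1/2)\le\lambda(2m)^d/8$. Hence

$$F(u)-F(u^*)\le\delta(V+1)\quad\Longrightarrow\quad f(u^\flat)-f(u_\alpha)\le\delta.\tag{2.1}$$

We write $P(U)$ for the perimeter of $U\subset\mathbb T$. A *cube* is a closed unit cube $Q$ of the integer lattice, and $sQ$ is the concentric cube of side $s$. Since $m\ge1/\theta_0$ is large, all local constructions can be read in $\mathbb R^d$.

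**Planes.** A *plane* is an affine function $h$ with $|\nabla h|=1$. It *meets* a set if it vanishes somewhere on that set. For affine $g$ let $\|g\|_Q=\max_{3Q}|g|$.

Put $\theta_j=\theta_0R^{-j}$, and let $J$ be the largest index with $\theta_J\ge\lambda$. For $0\le j\le J$, the planes of *generation* $j$ are

$$h(x)=\frac{a\cdot x-l}{|a|},\qquad a\in\mathbb Z^d,\quad |a|_\infty=1/\theta_j,\quad l\in\mathbb Z .$$

Rounding and counting give two elementary properties.

- **(P1)** Given a plane $h$ and a point $o$, some plane $g$ of generation $j$ satisfies $|g(x)-h(x)|\le d\theta_j(1+|x-o|)$ for all $x$.
- **(P2)** For $B\ge1$, at most $CB^d$ planes $g$ of generation $j$ satisfy $\|g-h\|_Q\le B\theta_j$. They can be enumerated in $O(B^d)$ operations.

**Meshes.** A *mesh* consists of lists $L_j(Q)$, $0\le j\le J$, of planes of generation $j$ meeting $Q$. The lists are symmetric under $h\mapsto-h$, and $L_0(Q)$ contains all planes of generation $0$ meeting $Q$. A plane of generation $j$ is *present* in a union of cubes if it belongs to $L_j(Q')$ for each of these cubes $Q'$ that it meets.

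The listed planes cut each cube into open convex *cells*. A *face* $e$ is the common $(d-1)$-dimensional boundary of two cells, together with a direction of crossing. Its area is $|e|$. *Mesh functions* are constant on cells, and *mesh sets* are unions of cells up to null sets.

A *flow* assigns to each face a number $\Phi(e)$ which changes sign with the direction and satisfies $|\Phi(e)|\le|e|$. The *slack* of $e$ is $|e|-\Phi(e)\ge0$. For a mesh set $U$, let $\Phi(U)$ be the total flow and $S(U)$ the total slack of the faces leaving $U$. Thus

$$S(U)=P(U)-\Phi(U).$$

By $S(U;X)$ we denote the contribution of the faces contained in $X$. For a mesh function $w$ put $\langle\Phi,w\rangle=\sum_\tau w_\tau\Phi(\tau)$, the sum being over all cells.

A *discrete solution* is a mesh function $u$ with values in $[0,1]$ and a flow $\Phi$ such that

$$|\Phi(U)|\le\lambda|U|+\lambda^2\quad\text{for all mesh sets }U,\tag{2.2}$$

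$$F(u)\le G(w)+\langle\Phi,w\rangle+\lambda^2\quad\text{for all mesh functions }0\le w\le1.\tag{2.3}$$

These are relaxed optimality conditions for $F$ on mesh functions. Lemma 6.2 constructs such a pair.

**Marking.** A plane $h$ of generation $j<J$ is *marked at* $Q$ if the following hold.

- **(M1)** $h$ meets $\frac32Q$.
- **(M2)** For $1\le i\le j$, every plane $g$ of generation $i$ with $\|g-h\|_Q\le A_1\theta_{i-1}$ is present in $3Q$. In particular, $h$ is present there.
- **(M3)** The faces in $\{h=0\}\cap3Q$, crossed in the direction $\nabla h$, have total slack at most $K\theta_j^2$.

The cascadic algorithm is as follows.

1. *Initialization* ($k=0$). Take the mesh with $L_j(Q)=\emptyset$ for $j\ge1$.
2. *Solution.* Compute a discrete solution $(u_k,\Phi_k)$ on the current mesh.
3. *Refinement* ($k\to k+1$). For $0\le j<J$, replace $L_{j+1}(Q)$ by the list of all planes $g$ of generation $j+1$ which meet $Q$ and satisfy $\min_\pm\|g\pm h\|_Q\le A_3\theta_j$ for some plane $h$ of generation $j$ marked at $Q$. Return to step 2.

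All marks are determined before any list is replaced. Note that step 3 may also remove planes.

## 3. Size of the Meshes

We first show that marked planes which come close to each other are almost parallel.

**LEMMA 3.1.** *Let $A_1$ be large enough in terms of $d$. Let $h,h'$ be marked at $Q,Q'$, with generations $j\ge j'$. Suppose that $|h(y)|,|h'(y)|\le A_3\theta_{j'}$ for some $y\in2Q\cap2Q'$. Then*

$$\min_\pm|\nabla h\pm\nabla h'|\le C'\theta_{j'}.$$

*Proof.* Put $\theta=\theta_{j'}$, $\sigma=\frac12|\nabla h-\nabla h'|$ and $\gamma=\frac12|\nabla h+\nabla h'|$. Suppose that $\min(\sigma,\gamma)\ge C_*\theta$ for a large constant $C_*$.

The functions $h+h'$ and $h-h'$ have orthogonal gradients. Hence $h$ and $h'$ have a common zero within distance $2A_3/C_*\le1/4$ of $y$. In suitable orthonormal coordinates $x=(x',x_d)$ centred there,

$$h=\gamma x_d+\sigma x_1,\qquad h'=\gamma x_d-\sigma x_1,\qquad B(0,\tfrac14)\subset3Q\cap3Q'.$$

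Let $\delta=1/(40d)$ and consider the graphs $x_d=\sigma(-\delta\pm x_l/4)$, $1\le l<d$. Let $i$ be the least index with $\theta_i\le c_0\sigma$, where $c_0=c_0(d)$ is small. For $C_*\ge1/c_0$ we have $i\le j'$. By (P1) there are planes $g_\nu$ of generation $i$ whose zero sets are graphs $x_d=\varphi_\nu(x')$, within $\sigma\delta/2$ of the given graphs on $|x'|\le1$. In particular $|\nabla\varphi_\nu|\le\sigma/2$.

With the upward orientation, $\|g_\nu-h'\|_{Q'}\le C\sigma$. If $i\ge1$, this is at most $Cc_0^{-1}\theta_{i-1}\le A_1\theta_{i-1}$, so the $g_\nu$ are present in $3Q'$ by (M2). If $i=0$, they are present by definition.

Consider the convex set

$$D=\{h<0,\ h'<0,\ x_d>\max_\nu\varphi_\nu(x')\}.$$

Its points with $|x'|\le1$ satisfy $|x'|_\infty<6\delta$ and $-2\sigma\delta<x_d<0$. By convexity all its points do. Hence $D\subset B(0,\frac14)$, $D$ is a mesh set, and $|D|\le\sigma$.

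Let $a$ be the area of the part of $\partial D$ on which $h$ or $h'$ vanishes. This part contains the points $(r\gamma,x_2,\dots,x_{d-1},-r\sigma)$ with $0<r<\delta/4$ and $|x_l|<\delta$. Therefore $a\ge c$.

The vertical projection of $D$ has area $\gamma a$. Since $\gamma^2+\sigma^2=1$, the rest of $\partial D$ has area at most $\gamma a\sqrt{1+\sigma^2/4}\le(1-\sigma^2/4)a$. From (M3), (2.2) and $\lambda\le\theta$ we obtain

$$a-2K\theta^2-(1-\sigma^2/4)a\le\Phi(D)\le\theta\sigma+\theta^2 .$$

Thus $\sigma\le C'\theta$, which is a contradiction for large $C_*$. □

**THEOREM 3.2.** *(Mesh size) Every mesh of the cascade has at most*

$$N_*:=C'm^d\lambda^{-1}(J+1)^{d-1}$$

*cells and faces. Moreover, $\#L_j(Q)\le C'/\theta_j$. If $g\in L_j(Q)$ and $g'\in L_{j'}(Q')$, $j'\le j$, have a common zero in $Q\cap Q'$, then*

$$\min_\pm\|g\pm g'\|_Q\le C'\theta_{j'}.\tag{3.1}$$

*Proof.* If $h$ has generation $j$ and is marked at $Q$, then the slab $\{|h|\le\theta_j\}\cap2Q$ has volume at least $c\theta_j$, by (M1). By Lemma 3.1 and (P2), each point lies in at most $C'$ such slabs. So at most $C'/\theta_j$ planes of generation $j$ are marked at $Q$. By (P2), each produces at most $C'$ new planes. This bounds the lists.

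For $j'=0$, (3.1) is trivial. Otherwise, apply Lemma 3.1 to the marked planes which produced $g$ and $g'$, with $y$ the common zero.

Now insert the listed planes into their cubes one at a time, in order of increasing generation. By (3.1) and (P2), the section $\{g=0\}\cap Q$ meets at most $C'(J+1)$ earlier sections, including those in touching cubes. These and the facets of $Q$ divide it into at most $C'(J+1)^{d-1}$ relatively open polytopes of all dimensions. Each cell or face which is created or split by the insertion of $g$ corresponds to one of these polytopes. There are at most $C'm^d/\lambda$ insertions. □

## 4. Flatness of the Level Sets

We call $E\subset\mathbb T$ *$\lambda$-minimal* if

$$P(E)\le P(U)+\lambda|E\triangle U|\quad\text{for all }U\subset\mathbb T .$$

By convexity, $u^*$ minimizes $|Du|(\mathbb T)+\int G'(u^*)u$ among functions with values in $[0,1]$. By the coarea formula, the set $E_t=\{u^*>t\}$ then minimizes $P(E)+\int_EG'(u^*)$ for almost every $t\in(0,1)$. Since $|G'(u^*)|\le\lambda$, these sets are $\lambda$-minimal.

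Since $1/\lambda\le m$, the lift of a $\lambda$-minimal set to $\mathbb R^d$ is a $(\lambda,1/\lambda)$-perimeter minimizer in the sense of [12, Chapter 21]. We use its open representative, consisting of the points which have a neighbourhood contained in $E$ up to a null set.

A point $x\in\partial E$ is *regular at scale $r$* if the following holds in suitable coordinates centred at $x$. In the cylinder $B'_r\times(-r,r)$, where $B'_r$ is the ball in $\mathbb R^{d-1}$, the set $E$ is the subgraph of a function $\varphi$ with $\varphi(0)=0$, $|\nabla\varphi|\le1$ and $r^{1/4}[\nabla\varphi]_{C^{0,1/4}}\le1$. Such a point is also regular at all smaller scales.

We use the following known facts.

- **(R1)** $P(E)=\mathcal H^{d-1}(\partial E)$, and $cr^{d-1}\le\mathcal H^{d-1}(\partial E\cap B(x,r))\le Cr^{d-1}$ for $x\in\partial E$ and $r<1/\lambda$ [12, Theorem 21.11].
- **(R2)** A sequence of $(\frac18,8)$-perimeter minimizers has a subsequence $E_k$ converging in $L^1_{\rm loc}$ to such a minimizer $E_\infty$. The boundaries converge in the sense of Kuratowski [12, Proposition 21.13, Theorem 21.14].
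- **(R3)** The singular set $\partial E_\infty\setminus\partial^*E_\infty$ is closed. It is empty for $d\le7$, and otherwise has Hausdorff dimension at most $d-8$ [12, Theorems 26.5 and 28.1].
- **(R4)** If $y\in\partial^*E_\infty$, there is $r>0$ such that, for large $k$, all points of $\partial E_k\cap B(y,r)$ are regular at scale $r$. This is the small-excess regularity theorem combined with the continuity of the excess [12, Theorem 26.3, Proposition 22.6].

A plane $h$ *fits $E$ on $X$ with accuracy $\delta$* if

$$\{h<-\delta\}\cap X\subset E\cap X\subset\{h\le\delta\}$$

up to null sets. Fix $M=20d^2+1$. Let $\beta(Q)$ be the least accuracy with which some plane fits $E$ on $MQ$. Then $\beta(Q)\le C$, and $\beta(Q)=0$ if $MQ$ does not meet $\partial E$.

The second step of the next proof is a covering argument of a kind familiar in regularity theory. For stronger estimates for area minimizers see [8].

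**LEMMA 4.1.** *If $E$ is $\lambda$-minimal, then $\sum_Q\beta(Q)^2\le C\lambda^2P(E)$.*

*Proof.* For each cube with $\beta(Q)>0$ choose $y_Q\in\partial E\cap MQ$. Define the measure

$$\mu=\sum_Q\beta(Q)^2\,\mathcal H^{d-1}|_{\partial E\cap B(y_Q,1)} .$$

Then $\mu\le C\mathcal H^{d-1}|_{\partial E}$, and $\sum_Q\beta(Q)^2\le C\mu(\mathbb T)$ by (R1). Put $r_1=1/(8\lambda)$.

*Step 1.* We show that if $x$ is regular at scale $r\le r_1$, then

$$\mu(B(x,r/8))\le Cr^{d-3}.\tag{4.1}$$

For $r\le100Md$ this follows from (R1). Let $r$ be larger. Variations of the graph show that

$$\operatorname{div}\frac{\nabla\varphi}{\sqrt{1+|\nabla\varphi|^2}}=H\quad\text{weakly in }B'_{r/2},\qquad |H|\le\lambda .$$

Difference quotients give $\varphi\in W^{2,2}_{\rm loc}$. In nondivergence form the equation is uniformly elliptic with Hölder continuous coefficients. The interior $W^{2,p}$ estimates [9, Theorem 9.11, Lemma 9.16] with $p=d$ give

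$$\int_{B'_{r/4}}|D^2\varphi|^d\le Cr^{d-1}(\lambda+r^{-1})^d\le Cr^{-1}.$$

At most $Cr^{d-1}$ cubes contribute to (4.1). For each of them, use the tangent plane at $y_Q$ and Morrey's inequality in dimension $d-1$. This bounds $\beta(Q)^d$ by $C\int|D^2\varphi|^d$, integrated over the ball of radius $M\sqrt d$ about $y_Q'$. These balls lie in $B'_{r/4}$ and have bounded overlap. By Hölder's inequality, the sum of $\beta(Q)^2$ over the contributing cubes is at most

$$C(r^{d-1})^{1-2/d}\,r^{-2/d}=Cr^{d-3}.$$

*Step 2.* We claim that there is $\rho=\rho(d)\in(0,1)$ with the following property. For $x\in\partial E$ and $r\le r_1$, the points of $\partial E\cap B(x,r)$ which are not regular at scale $\rho r$ can be covered by finitely many balls $B(x_i,s_i)$ with

$$x_i\in\partial E,\qquad s_i\le r,\qquad\sum_is_i^{d-3}\le\tfrac12r^{d-3}.$$

Suppose not. Rescale counterexamples for $\rho=1/k$ to $x=0$, $r=1$, and pass to a limit by (R2). By (R3), the singular points of $E_\infty$ in the closed unit ball are covered by finitely many balls $B(y_i,s_i/2)$ with $y_i\in\partial E_\infty$, $s_i\le1$ and $\sum s_i^{d-3}\le\frac12$. For $d\le7$ no balls are needed.

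Choose $x_{i,k}\in\partial E_k$ converging to $y_i$. By assumption there are points of $\partial E_k\cap B(0,1)$ outside the balls $B(x_{i,k},s_i)$ which are not regular at scale $1/k$. They accumulate at a point of $\partial^*E_\infty$, contradicting (R4).

*Step 3.* Let $Y$ be the supremum of $r^{3-d}\mu(B(x,r))$ over $x\in\partial E$ and $0<r\le r_1$. It is finite by (R1). The regular points in Step 2 are covered by $C$ balls of radius $\rho r/8$ centred at such points. Steps 1 and 2 therefore give $Y\le C+Y/2$, so $Y\le C$.

By (R1), $\partial E$ is covered by at most $Cr_1^{1-d}P(E)$ balls of radius $r_1$ centred on it. Hence $\mu(\mathbb T)\le Cr_1^{-2}P(E)$. □

## 5. Convergence Rates

Fix a $\lambda$-minimal set $E$, a mesh, and a discrete solution on it. We measure how well the mesh is adapted to $E$.

For a cube $Q$, let $j\in\{0,\dots,J\}$ be the largest index with the following property: for $1\le i\le j$, the list $L_i(Q)$ contains every plane of generation $i$ which meets $Q$ and fits $E$ on $3Q$ with accuracy $A_2\theta_{i-1}$. Put $\vartheta(Q)=\theta_j$ and

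$$\mathcal N=\{Q:\ 3Q\cap\partial E\ne\emptyset\},\qquad\Gamma(E)=\sum_{Q\in\mathcal N}\vartheta(Q)^2 .$$

By (R1), $\#\mathcal N\le CP(E)$. We assume $A_2\theta_0<1$. Then the property above is vacuous for $Q\notin\mathcal N$, and $\vartheta(Q)=\theta_J$ for these cubes. Finally let

$$\omega(Q)=\max\Big\{\beta(Q),\ \max_{Q'\subset MQ}\vartheta(Q')\Big\}.$$

The definitions have the following direct consequence.

- **(O)** Let $\omega(Q)\le\theta_j$, and let $h_0$ fit $E$ on $MQ$ with accuracy $\theta_j$. For $1\le i\le j$, every plane $g$ of generation $i$ with $|g-h_0|\le(A_2-1)\theta_{i-1}$ on $MQ$ is present in $(M-2)Q$.

We shall approximate $E$ by covering its boundary with flat truncated pyramids, which we call *caps*.

**LEMMA 5.1.** *There is $b_0=b_0(d)\ge4$ such that the following holds for $b\ge b_0$, if $A_2$ is large and $\theta_0$ is small in terms of $b$ and $d$. Let $\omega(Q)\le\theta=\theta_j$, and let $h_0$ meet $2Q$ and fit $E$ on $MQ$ with accuracy $\theta$. Then there are a plane $h$ of generation $j$ and an open convex polytope $Z\subset(M-2)Q$ such that:*

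*(i) $|h-h_0+b\theta|\le b\theta/4$ on $MQ$, and $Z\cap4Q=\{h<0,\ h_0>-2\theta\}\cap4Q$;*

*(ii) every point of $Z$ is within distance $(2b+2)\theta$ of $E$;*

*(iii) one facet of $Z$ is contained in $E$, and the others lie on planes present in $(M-2)Q$;*

*(iv) $P(U\cup Z)+\lambda|Z|\le P(U)+Cb^2\theta^2$ for every set $U\supset E$ of finite perimeter.*

*Proof.* Take orthonormal coordinates with origin in $2Q$ and $x_d=h_0$. Consider the graphs

$$x_d=b\theta,\qquad x_d=b\theta(3d+2\pm x_l),\quad1\le l<d .$$

Replace them by planes of generation $j$, using (P1), and let $h$ be the first of these, oriented upwards. If $b_0$ is large and $b\theta_0$ is small, the graphs move by at most $b\theta/8$ on $|x'|\le Md$, and the inequality in (i) holds.

Let $Z$ be the region below all the new graphs and above $x_d=-2\theta$. As in Lemma 3.1, convexity gives

$$Z\subset\{|x'|_\infty<3d+3,\ -2\theta<x_d<2b\theta\}\subset(M-2)Q .$$

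On $4Q$ we have $|x'|\le3d$, so the first graph is the lowest there. This proves (i).

The points with $x_d=-2\theta$ in the interior of $MQ$ belong to $E$. This gives (ii) and the first part of (iii). The new planes differ from $h_0$ by at most $Cb\theta$ on $MQ$. They are present by (O) if $j\ge1$, and by definition if $j=0$.

The outer normal $\nu$ of a subset of the torus has integral zero. Hence $P(U)=\int_{\partial^*U}(1-\nu_d)$, with a nonnegative integrand. Up to an $\mathcal H^{d-1}$-null set, the reduced boundary of $U\cup Z$ consists of parts of $\partial^*U$ and of the upper facets of $Z$, with their own normals. These facets have total area at most $C$, and on them $1-\nu_d\le Cb^2\theta^2$. Since $|Z|\le Cb\theta$ and $\lambda\le\theta$, we obtain (iv). □

We use the lemma only with $b=b_0$ and $b=b_1:=3b_0+5$.

For each cube $Q$ meeting $\partial E$ we define a set $Z_Q$. If $\omega(Q)\le\theta_0$, let $\theta_Q$ be the smallest of the numbers $\theta_0,\dots,\theta_J$ which is at least $\omega(Q)$. A plane fitting $E$ on $MQ$ with accuracy $\theta_Q$ meets $2Q$, and we let $Z_Q$ be the corresponding cap with $b=b_0$. If $\omega(Q)>\theta_0$, let $Z_Q$ be the interior of $3Q$. Put

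$$E'=E\cup\bigcup_QZ_Q .$$

**LEMMA 5.2.** *$E'$ is a mesh set, and with a constant $C_1=C_1(d)$,*

$$P(E')+\lambda|E'\setminus E|\le P(E)+C_1\Gamma(E)+C'\lambda^2P(E).\tag{5.1}$$

*Proof.* By (i), the open set $Z_Q$ contains $\partial E\cap Q$. By (iii), $\partial E'$ therefore lies on listed planes and on facets of cubes. It meets no cell, so $E'$ is a mesh set.

For $U\supset E$ put $I(U)=P(U)+\lambda|U\setminus E|-P(E)$. This function is submodular, and it is nonnegative by $\lambda$-minimality. Hence it is subadditive, and

$$I(E')\le\sum_QI(E\cup Z_Q).$$

If $Z_Q$ is a cap, its term is at most $C\theta_Q^2$, and

$$\theta_Q\le\max\Big\{R\beta(Q),\ \max_{Q'\subset MQ}\vartheta(Q')\Big\}.$$

The inner maximum is attained in $\mathcal N$. Otherwise $\beta(Q)>\theta_0$, and the term is at most $C\le C'\beta(Q)^2$. Summation and Lemma 4.1 give (5.1). □

Let $\vartheta^+$ and $\Gamma^+$ refer to the next mesh of the cascade.

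**LEMMA 5.3.** *Let $A_2$ be large in terms of $d$ and $A_1$, let $A_3$ be large and $\theta_0$ small in terms of $d$ and $A_2$, and let $K$ be large in terms of $d$. Then, with a constant $C_2=C_2(d)$,*

$$\Gamma^+(E)\le\frac{C_2}{R^2}\Gamma(E)+\frac{C_2}KS(E')+C'\lambda^2P(E).\tag{5.2}$$

*Proof.* Fix $Q\in\mathcal N$. Suppose that $j<J$ and that $\theta=\theta_j$ satisfies

$$\max_{Q'\subset3MQ}\omega(Q')\le\theta,\qquad S(E';MQ)\le K\theta^2/2.\tag{5.3}$$

Let $g$ be a plane of generation $j+1$ which vanishes at some $y\in Q$ and fits $E$ on $3Q$ with accuracy $\delta=A_2\theta$. We show that $g$ belongs to the new list $L_{j+1}(Q)$.

Choose $h_0$ fitting $E$ on $MQ$ with accuracy $\theta$. In the ball $B(y,1)$, the inequality $g<-\delta$ implies $h_0\le\delta$, and $g>\delta$ implies $h_0\ge-\delta$. Thus $|h_0|\le2\delta$ on $\{g=0\}\cap B(y,\frac12)$. So the component of $\nabla h_0$ tangential to $\{g=0\}$ has length at most $4\delta$. Evaluation at $y-\frac12\nabla g$ shows that the normal component is positive. Hence

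$$\|g-h_0\|_Q\le CA_2\theta,\tag{5.4}$$

and $h_0$ meets $2Q$.

Let $h$ and $Z$ be given by Lemma 5.1 with $b=b_1$. We check that $h$ is marked at $Q$.

Condition (M1) holds because $|h(y)|\le(2A_2+2b_1)\theta\le\frac14$. Each plane occurring in (M2) differs from $h_0$ by at most $(MA_1+2b_1)\theta_{i-1}$ on $MQ$, so (M2) follows from (O).

For (M3), note that by (5.3) every set $Z_{Q'}$ meeting $4Q$ is a cap with $\theta_{Q'}\le\theta$. By (ii), $h_0\le(2b_0+3)\theta$ on $E'\cap4Q$, and therefore $h<0$ there. Consequently the mesh set $E''=E'\cup Z$ coincides in $4Q$ with the half-space $\{h<0\}$. By (iv) and (2.2),

$$S(E'')-S(E')=P(E'')-P(E')-\Phi(E''\setminus E')\le C\theta^2 .$$

The two sets have the same boundary faces outside $MQ$, and all slacks are nonnegative. The slack in (M3) is thus at most

$$S(E'';MQ)\le S(E';MQ)+C\theta^2\le K\theta^2 .$$

So $h$ is marked. By (5.4) and (i), $\|g-h\|_Q\le A_3\theta$, and $g$ is in the new list.

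Now let $\vartheta^+(Q)=\theta_j$. If $j=J$, then $\theta_j<R\lambda$. If $j<J$, then (5.3) must fail for this $j$. So $\theta_j$ is strictly smaller than $(2S(E';MQ)/K)^{1/2}$, or than $\beta(Q')$ or $\vartheta(Q')$ for some $Q'\subset5MQ$. In the last case $Q'\in\mathcal N$ and $\theta_j\le\vartheta(Q')/R$. In all cases,

$$\vartheta^+(Q)^2\le R^2\lambda^2+\frac2KS(E';MQ)+\sum_{Q'\subset5MQ}\beta(Q')^2+\frac1{R^2}\sum_{Q'\subset5MQ,\ Q'\in\mathcal N}\vartheta(Q')^2 .$$

Sum over $Q\in\mathcal N$ and apply Lemma 4.1. □

We now fix the parameters. First choose $A_1$, $A_2$ and $A_3$, in this order. Then choose $R$ and $K$ as required above and with $R^2\ge4C_2$ and $K\ge4C_1C_2$. Finally choose $\theta_0$. From here on all constants depend only on $d$.

**THEOREM 5.4.** *(Convergence) Let $0\le z\le1$, $0<\alpha\le1$ and $\lambda=1/(\alpha m)\le\theta_0$. For every choice of the discrete solutions,*

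$$f(u_k^\flat)-f(u_\alpha)\le C(2^{-k}+\lambda^2).\tag{5.5}$$

*In particular, (1.2) is reached after $O(\log(1/\varepsilon))$ levels, on meshes with $O(n\log^{d-1}(1/\varepsilon))$ cells and faces, from $O(n\log^d(1/\varepsilon))$ integrals of $z$ over cells.*

*Proof.* Let $\Gamma_k$ and $S_k$ refer to level $k$, and put $\gamma_k=\int_0^1\Gamma_k(E_t)\,dt$. The integrand is measurable, since the sets $E_t$ are nested and each of the finitely many conditions defining it holds on a finite union of intervals. By the coarea formula, $\gamma_0\le CV$.

For almost every $t$ there is a mesh set $E_t'\supset E_t$ satisfying (5.1) and (5.2). There are only finitely many mesh sets. Taking the first admissible one in a fixed order makes the choice measurable. The mesh function $w=\int_0^1\mathbf 1_{E_t'}\,dt$ has values in $[0,1]$ and satisfies

$$G(w)\le G(u^*)+\lambda\int_0^1|E_t'\setminus E_t|\,dt,\qquad\langle\Phi_k,w\rangle=\int_0^1\big(P(E_t')-S_k(E_t')\big)\,dt .$$

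Insert $w$ in (2.3), and use (5.1) and the coarea formula. This gives

$$\big(F(u_k)-F(u^*)\big)+\int_0^1S_k(E_t')\,dt\le C_1\gamma_k+C\lambda^2(V+1).\tag{5.6}$$

Both terms on the left are nonnegative. Integrating (5.2) and using (5.6) for the slack, we obtain

$$\gamma_{k+1}\le\tfrac12\gamma_k+C\lambda^2(V+1).$$

Hence $\gamma_k\le C(2^{-k}+\lambda^2)(V+1)$. Now (5.6) and (2.1) give (5.5).

For the last assertion take $m=\lceil C/(\alpha\sqrt\varepsilon)\rceil$ and $k=\lceil\log_2(C/\varepsilon)\rceil$. Then $m^d/\lambda=O(n)$ and $J=O(\log(1/\varepsilon))$, so Theorem 3.2 gives the size of the meshes. Up to an additive constant, the values of $F$ on mesh functions, and of $f$ on their restrictions, depend on $z$ only through its cell integrals. □

The quadratic form of the data term played almost no role in this argument.

**COROLLARY 5.5.** *(Deblurring) Replace the first term of (1.1) by a convex, continuously differentiable functional on $L^2(\Omega)$ whose gradient is bounded by $1$ in $L^\infty(\Omega)$ whenever $0\le u\le1$. Minimize subject to $0\le u\le1$. Then discrete solutions exist, and (5.5) and the bounds on the numbers of levels, cells and faces remain valid.*

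An example is $\frac12\|\mathcal Ku-z\|_{L^2}^2$, where $\mathcal K$ is convolution with a nonnegative kernel of integral at most one. We claim no operation count in this generality.

*Proof.* Let $G$ be $\alpha^{-1}m^{d-1}$ times the sum of the data terms of the $2^d$ restrictions. Then $|G'|\le\lambda$, and comparison with $u=0$ gives $V\le\lambda(2m)^d$. So (2.1) holds with $2\delta$ on the right. Sections 3–5 use no other property of $G$ beyond convexity and the existence of discrete solutions.

To construct one, let $u$ minimize $F$ over mesh functions with values in $[0,1]$, and put $q_\tau=\int_\tau G'(u)$. Then $u$ also minimizes $|Dw|(\mathbb T)+\sum q_\tau w_\tau$ over this class. Let $\Phi$ be a maximum flow from the supplies $(q_\tau)_-$ to the demands $(q_\tau)_+$. Then $|\Phi(\tau)|\le|q_\tau|\le\lambda|\tau|$, which gives (2.2). By the max-flow min-cut theorem and the coarea formula,

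$$\min_{0\le w\le1}\Big(\langle\Phi,w\rangle+\sum q_\tau w_\tau\Big)=|Du|(\mathbb T)+\sum q_\tau u_\tau .$$

Convexity of $G$ now gives (2.3). □

## 6. Computational Effort

We return to (1.1). We count exact real arithmetic operations, comparisons, square roots, and integer parts of polynomially bounded numbers. An integral of $z$ over a simplex also counts as one operation, except in Corollary 6.4. We write $\mathcal L$ for factors of the form $C(\log N_*)^C$.

**LEMMA 6.1.** *Given the lists of a mesh of the cascade, its cells and faces, their incidences and measures, and the integrals of $z$ over the cells can be computed in $N_*\mathcal L$ operations. The same bound holds for the refinement step.*

*Proof.* Subdivide each face of the lattice of cubes, of any dimension, by the listed planes of all cubes containing it. This gives a complex of convex polytopes whose members of dimensions $d$ and $d-1$ are our cells and faces.

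Order the listed planes as in Theorem 3.2. For each of them, (3.1) and (P2) provide $O(J+1)$ candidates for the earlier planes which meet it inside its cube. Each vertex other than a lattice point is found from the last listed plane through it, by intersecting that plane with candidates and with facets of cubes. Only $O(J+1)$ listed planes pass through a vertex. So all vertices, and the cones of the complex at each vertex, are found in $N_*\mathcal L$ operations.

Sorting the vertices along lines gives the edges. The cones at the two ends of an edge are matched by their position relative to the planes containing that edge. The vertices and edges in the closure of a polytope form a connected graph. Hence a search for connected components identifies all polytopes and their incidences. The barycentric subdivision has at most $\mathcal L$ simplices per vertex, and summation over them gives the measures and the integrals.

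For the refinement, first sum the slacks on each listed plane in each cube. Then (M1)–(M3) and the construction of the new lists need $O(J+1)$ searches in sorted lists per plane, by (P2). □

We use the following result of van den Brand et al. [4]. In a directed graph with $p$ arcs and integer capacities bounded by a fixed power of $p$, an integral maximum flow can be computed deterministically in time $p^{1+o(1)}$.

**LEMMA 6.2.** *A discrete solution can be computed in $N_*^{1+o(1)}$ operations.*

*Proof.* Let $L$ be the least power of two with $L\ge4N_*/\lambda^2$. Give each face the capacity $\lfloor L^2|e|\rfloor$. For each cell $\tau$ put

$$a_\tau=\lceil L\lambda|\tau|\rceil,\qquad y_\tau^0=\Big\lfloor L^2\lambda\int_\tau z\Big\rfloor\in[0,La_\tau].$$

For an integral flow $\Psi$, call $y_\tau=y_\tau^0-\Psi(\tau)$ the load of $\tau$. We maintain $\Psi$ and dyadic intervals $[l_\tau,l_\tau+s]\subset[0,L]$ of a common length $s$, with two properties:

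- $l_\tau a_\tau\le y_\tau\le(l_\tau+s)a_\tau$ for every cell;
- every face from a cell with a higher interval to a cell with a lower interval is saturated.

Initially $\Psi=0$ and $s=L$. To halve $s$, let $t_\tau$ be the midpoint of the interval of $\tau$. Use the residual network restricted to faces between cells with the same interval. Add to $\Psi$ a maximum flow from the supplies $(y_\tau-t_\tau a_\tau)_+$ to the demands $(t_\tau a_\tau-y_\tau)_+$. Cells which can still be reached from an unused supply receive the upper half of their interval, and the others the lower half.

Each load moves towards $t_\tau a_\tau$ without passing it. Reachable cells have no unmet demand, and the other cells have no unused supply. Within one old interval, the faces from reachable to unreachable cells are saturated. So both properties persist.

After $\log_2L$ maximum flow computations we have $s=1$. Put $u_\tau=l_\tau/L$ and $\Phi=\Psi/L^2$. Then

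$$\Big|\Phi(\tau)-\lambda\int_\tau(z-u)\Big|\le\frac3L,\qquad|Du|(\mathbb T)-\langle\Phi,u\rangle\le\frac{N_*}{L^2}.$$

The first inequality gives (2.2). By convexity of $G$, the two together give $G(w)+\langle\Phi,w\rangle\ge F(u)-4N_*/L$ for $0\le w\le1$, which is (2.3). All capacities are polynomially bounded in $N_*$. □

Theorem 5.4 and the two lemmas give the following result.

**THEOREM 6.3.** *(Complexity) Let $d\ge2$, $0\le z\le1$, $0<\alpha\le1$ and $0<\varepsilon\le1/2$. In the model above, the cascadic algorithm computes a piecewise constant function satisfying (1.2) in*

$$\big(\alpha^{-d}\varepsilon^{-(d+1)/2}\big)^{1+o(1)}$$

*operations. The term $o(1)$ tends to zero as $n\to\infty$ for fixed $d$, uniformly in $z$.*

**COROLLARY 6.4.** *(Voxel data) Fix $d$ and $\alpha$. Let $z$ be given by its values in $[0,1]$ on a uniform grid of $N=p^d$ voxels, $p\ge2$. Then (1.2) with $\varepsilon=1/p$ is reached in $N(\log N)^{O(1)}$ operations, including the computation of all integrals.*

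*Proof.* The primitive of $z$ in the direction $x_1$ is affine on each voxel and can be tabulated in $O(N)$ operations. By the divergence theorem, the cell integrals reduce to integrals of this primitive over the $N_*\mathcal L$ simplices which make up the faces.

Here $m$ is of order $\sqrt p$. A hyperplane section of a cube therefore meets $O(p^{(d-1)/2})$ voxels, and these can be enumerated column by column. Each contributes an integral computable in $O(1)$ operations. Since $N_*\le p^{(d+1)/2}\mathcal L$, the integration costs $p^d\mathcal L$ operations per level. All other work is $p^{(d+1)/2+o(1)}=o(N)$. □

## 7. Optimality

We consider all deterministic algorithms which evaluate linear functionals of $z$ and then return a function in $BV(\Omega)\cap L^2(\Omega)$. Each functional, and the decision to stop, may depend on the earlier values. No other work is charged. As is usual in information-based complexity [16], we construct two data sets which the algorithm cannot distinguish.

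**THEOREM 7.1.** *(Lower bound) There are $c,\varepsilon_0>0$, depending only on $d\ge2$, with the following property. Let $\alpha\le1/24$ and $\varepsilon\le\varepsilon_0$. Every such algorithm which achieves (1.2) for all $0\le z\le1$ evaluates at least $c\,\alpha^{-d}\varepsilon^{-(d+1)/2}$ functionals for some $z$.*

*Proof.* We write $f_z$ to show the dependence on the data. Choose $T\in[24\alpha,48\alpha]$ with $1/T$ an integer, and divide $[0,1]$ into intervals of length $T$.

We define two continuous functions of $x_d$. The function $\psi$ vanishes at the ends of each interval, is affine on the outer thirds, and equals alternately $+1$ and $-1$ on the middle thirds. The function $v$ is constant on the outer thirds. On the middle thirds it passes between $3/8$ and $5/8$ with slope $3\psi/(4T)$. Put $z_0=v-\alpha\psi'$, so that $\frac14\le z_0\le\frac34$.

For every $u$ we have $|u|_{BV}\ge-\int\psi'u$, with equality for $u=v$. Moreover, $v$ minimizes $\frac12\|u-z_0\|^2-\alpha\int\psi'u$. Hence $v$ minimizes $f_{z_0}$.

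Let $1/\eta$ be a positive integer. Tile the slabs corresponding to the middle thirds by boxes $B_i$ of height $T\eta^2/3$ and side $T\eta$ in the other directions. There are $I=T^{-d}\eta^{-(d+1)}$ boxes, each of volume $1/(3I)$.

Suppose that the algorithm evaluates at most $I/2$ functionals on the data $z_0$. Consider the vectors $\xi\in[-1,1]^I$ for which all these functionals vanish on

$$\zeta=\tfrac14\sum_i\xi_i\mathbf 1_{B_i}.$$

They form a nonempty polytope. At a vertex of it, at least $I/2$ coordinates equal $\pm1$. Fix such a vertex. The data $z_0\pm\zeta$ have values in $[0,1]$, and the algorithm returns the same function $u$ for both.

Fix a smooth nonnegative function, not identically zero, with compact support in the open unit cube. Let $\phi_i$ be its affine copy on $B_i$, and put $w=\kappa\eta^2\sum_i\xi_i\phi_i$ with a small $\kappa=\kappa(d)$. Then

$$\int\zeta w\ge c\kappa\eta^2,\qquad|\partial_dw|\le\frac3{8T},\qquad|\nabla'w|\le\frac{C\kappa\eta}T ,$$

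where $\nabla'$ is the gradient in the first $d-1$ variables. On the support of $w$, the derivatives $\partial_d(v\pm w)$ have the sign of $\partial_dv$ and modulus at least $3/(8T)$. The inequality $|(q',q_d)|\le|q_d|+|q'|^2/(2|q_d|)$ therefore gives

$$\frac12\sum_\pm f_{z_0}(v\pm w)-f_{z_0}(v)\le\frac12\|w\|^2+C\alpha T\|\nabla'w\|^2\le C\kappa^2\eta^2 .$$

Expanding the squares and using $f_{z_0}(u)\ge f_{z_0}(v)$, we obtain

$$\begin{aligned}\frac12\sum_\pm\Big(f_{z_0\pm\zeta}(u)-f_{z_0\pm\zeta}(v\pm w)\Big)&=f_{z_0}(u)-\frac12\sum_\pm f_{z_0}(v\pm w)+\int\zeta w\\&\ge(c\kappa-C\kappa^2)\eta^2 .\end{aligned}$$

For small $\kappa$ the right-hand side equals $c_1\eta^2$ with $c_1>0$. So for one of the two data sets the error is at least $c_1\eta^2$.

For $\varepsilon\le\varepsilon_0:=c_1/2$, let $1/\eta$ be the largest integer with $c_1\eta^2>\varepsilon$. An algorithm achieving (1.2) must then evaluate more than $I/2\ge c\,\alpha^{-d}\varepsilon^{-(d+1)/2}$ functionals on $z_0$. □
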